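# Elementary, Tower and Ackermannian Tableaux for LTL<sub>f</sub> Modulo Linear Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geatti, Gianola, Gigante and Winkler added a pruning rule to the tableau for LTL<sub>f</sub> modulo theories, and proved that the tableau is finite for formulas with *finite memory*. We study the height of this tableau when the iteration conditions of a formula only compare variables and constants. Over the integers, such formulas need not have finite memory.

We prove that their tableau is nevertheless finite over every linear order, and we locate its worst-case height over the integers. The height is elementary for quantifier-free iteration conditions without disequalities. It is a tower of exponentials once disequalities are allowed, and Ackermannian once disjunctions may occur under existential quantifiers. The lower bounds hold for every complete pruning rule that looks only at the history constraints of two equally labelled nodes, up to equivalence.

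## 1 Introduction

LTL<sub>f</sub> modulo theories (LTL<sub>f</sub><sup>MT</sup>) [7] is the variant of linear temporal logic on finite traces [5] whose atoms are first-order constraints on current and next data values. Its satisfiability problem is undecidable, but a tree-shaped tableau gives a semi-decision procedure.

Geatti, Gianola, Gigante and Winkler [8] extended this tableau with a rule, PRUNE, that closes a branch when a label recurs with a history constraint at least as strong as before. They proved termination for formulas with finite memory, which have only finitely many history constraints up to equivalence. One application is the class of *quasi-MC* formulas over the rationals, whose iterated literals are comparisons of variables and constants.

This leaves two questions. First, the termination proof waits for an equivalence, although the rule only needs an entailment, so the tableau may terminate on much more. The simplest test case is the order on the integers, where finite memory fails even though constraint LTL is PSPACE-complete [6]. Second, no bound is given on how long a branch can survive.

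We answer both questions for order constraints. The tableau is finite over every linear order, and its height depends sharply on the syntax of the iteration conditions. In the table, MC stands for a comparison, and $A_d$ is level $d$ of the Ackermann hierarchy.

| Iteration conditions | Lower bound over $\mathbb Z$ | Upper bound at size $n$, any linear order |
|---|---|---|
| MCs other than $\neq$ | $2^{2^n}$ at size $O(n)$ | $2^{2^{2^{O(n^2)}}}$ |
| MCs | $\mathrm{tower}(n)$ at size $O(n)$ | $\mathrm{tower}\big(2^{2^{O(n\log n)}}\big)$ |
| MCs combined by $\wedge,\vee,\exists$ | $A_n(n)$ at size $O(n^3)$ | $A_{O(n)}(n)$ |

The lower bounds concern the tableau, not the satisfiability problem. They cannot be avoided by replacing entailment with another semantic test on two history constraints, even an uncomputable one, as long as completeness is kept. The two non-elementary bounds can be avoided by rewriting the input, which gives a concrete guideline for implementations.

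The usual constructions of Ackermannian sequences repeatedly decrement a counter. Order constraints offer no such operation on the distances that they force. Our construction instead stores a whole array of history constraints inside a single one.

Section 2 recalls the tableau. Section 3 proves the lower bounds, and Section 4 proves termination and the upper bounds. Section 5 discusses earlier work and open questions.

## 2 Background

We follow [8], with a single sort. A theory $\mathcal T$ is *ordered* if, in each of its models, $<$ is a strict linear order with reflexive closure $\le$. The signature may contain any other symbols. Linear integer arithmetic (LIA) and linear rational arithmetic (LRA) are ordered.

Formulas are built from first-order formulas in negation normal form by $\wedge$, $\vee$, strong and weak tomorrow ($\mathsf X$, $\widetilde{\mathsf X}$), until ($\mathsf U$) and release ($\mathsf R$). First-order formulas refer to the data variables $v\in V$ and to their next values. We write $v'$ for the strong next value of $v$. The weak next value behaves differently only at the last instant. We read $\top$ and $\bot$ as $v\le v$ and $v<v$. The *size* of a formula is its number of symbols.

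A first-order formula is *basic* if it is a literal or starts with a quantifier. An occurrence of a subformula is *iterated* if it lies in the left argument of some $\mathsf U$ or the right argument of some $\mathsf R$. The *iteration conditions* of $\phi$ are the basic formulas with an iterated occurrence outside the scope of all quantifiers.

**Definition 1.** A *monotonicity constraint* (MC) is an atom $p<q$, $p\le q$ or $p=q$, or its negation, where $p,q$ are variables, next values or constants. A formula is

- *existential* if its iteration conditions are built from MCs by $\wedge,\vee,\exists$;
- *quasi-MC* if its iteration conditions are MCs;
- *convex* if it is quasi-MC and no iteration condition is a disequality.

First-order formulas that are not iterated are unrestricted in all three classes.

**The tableau.** The root is labelled $\{\phi\}$. An expansion replaces one formula of a label as follows, where a bar separates two children:

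$$
\begin{aligned}
\psi\wedge\chi&\leadsto\{\psi,\chi\}, &\qquad \psi\,\mathsf U\,\chi&\leadsto\{\chi\}\mid\{\psi,\mathsf X(\psi\,\mathsf U\,\chi)\},\\
\psi\vee\chi&\leadsto\{\psi\}\mid\{\chi\}, & \psi\,\mathsf R\,\chi&\leadsto\{\psi,\chi\}\mid\{\chi,\widetilde{\mathsf X}(\psi\,\mathsf R\,\chi)\}.
\end{aligned}
$$

A node is *poised* if no expansion applies. Let $\pi_0,\dots,\pi_j$ be the poised nodes of a branch, and let $C_i$ be the conjunction of the basic formulas of $\pi_i$. The *history constraint* at $\pi_j$ is

$$
h_j(V)=\exists V^0\cdots V^j.\ \bigwedge_{i<j}C_i(V^i,V^{i+1})\wedge L(C_j)(V^j,V).
$$

Here $L$ replaces each atom $a$ containing a strong next value by $\ell\wedge a$, and each other atom $a$ containing a weak next value by $\ell\to a$. The proposition $\ell$ says that the trace continues. Three rules can end the branch at $\pi_j$.

- CONTRADICTION rejects if $h_j$ is unsatisfiable.
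- EMPTY accepts if $\pi_j$ has no $\mathsf X$-formula and $h_j\wedge\neg\ell$ is satisfiable.
- PRUNE rejects if, for some $i<j$, the nodes $\pi_i,\pi_j$ have the same label and $h_j\models_{\mathcal T}h_i$.

Otherwise, STEP creates a child labelled by the arguments of the $\mathsf X$- and $\widetilde{\mathsf X}$-formulas of $\pi_j$.

**Proposition 1** ([8, Thm. 1])**.** *The tableau for $\phi$ has an accepted branch if and only if $\phi$ is satisfiable.*

The *height* of a tableau is the supremum, over its branches, of the number of poised nodes. Our bounds hold for every order of expansions.

**Example 1.** Over LIA, postponing the until in $x=0\wedge(x<x'\ \mathsf U\ x=y)$ gives the history constraints $\ell\wedge x\ge t$ for all $t\geq1$. So finite memory fails. The tableau is still finite, because each of these constraints entails the previous one.

Finally, let $A_1(x)=2^x$ and $A_{d+1}(x)=A_d^{\,x}(1)$, where the superscript denotes iteration. Thus $A_2=\mathrm{tower}$, and $A_d(1)=2$ and $A_d(2)=4$ for all $d$.

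## 3 Long branches over the integers

In this section $\mathcal T$ is LIA. We first describe the pruning rules to which the lower bounds apply.

**Definition 2 (Pairwise rule).** Let $\sqsubseteq$ be a binary relation on history constraints that respects logical equivalence. Its *pairwise rule* is PRUNE with $h_j\sqsubseteq h_i$ in place of $h_j\models_{\mathcal T}h_i$. The rule is *complete* if, with it, the tableau of every satisfiable formula has an accepted branch.

PRUNE is a complete pairwise rule. On the constraints that we shall meet, no complete pairwise rule prunes more.

**Lemma 1.** *Let $\sqsubseteq$ define a complete pairwise rule, and let $S,T\subseteq\mathbb Z^V$ be definable. Suppose that $S$ is nonempty and omits at least two points. If $(\ell\wedge T)\sqsubseteq(\ell\wedge S)$, then $T\subseteq S$.*

*Proof.* Otherwise, take $b\in T\setminus S$ and $a\notin S$ with $a\ne b$. Fix $z\in V$ and put

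$$
C=\exists w.\Big(z'=z'\wedge\big((V=a\wedge S(V'))\vee(V\ne a\wedge T(V'))\big)\Big).
$$

The formula $V'=a\wedge\mathsf X(C\ \mathsf U\ V=b)$ is satisfiable: after the first instant, visit $a$, a point of $S$, and $b$.

Fulfilling the until at its first or second opportunity gives a contradiction, since $b\neq a$ and $b\notin S$. Postponing it twice gives two equally labelled nodes with history constraints $\ell\wedge S$ and $\ell\wedge T$, and the rule rejects. So no branch is accepted, contrary to completeness. ∎

All our formulas run independent copies of a small transition system.

**Definition 3 (Gadget).** A *gadget* has a finite set $X$ of variables and a finite set of *moves*, which are quantifier-free combinations of MCs over $X$ and $X'$. One move, $\mathsf{init}$, is satisfiable and has no unprimed variables.

A *schedule* with $n$ *cells* and length $N$ assigns a move to each time $t\in[1,N]$ and cell $c\in[1,n]$. All moves at time 1 are $\mathsf{init}$. Put $S_{0,c}=\mathbb Z^X$, and let $S_{t,c}$ be the image of $S_{t-1,c}$ under the move assigned to $(t,c)$. The schedule is *bad* if all these sets are nonempty and

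$$
\text{for all } 1\le t<u\le N \text{ there is a cell } c \text{ with } S_{u,c}\not\subseteq S_{t,c}.
$$

We write $\mu(n)$ for the supremum of the lengths of bad schedules with $n$ cells.

Note that $\mu(0)=1$, and that prefixes of bad schedules are bad. Take disjoint copies $X_1,\dots,X_n$ of $X$ and a new variable $z$, and define

$$
\psi_n=\Big(z'=z'\wedge\bigwedge_{c=1}^n\ \bigvee_{\text{moves }a}[a](X_c,X_c')\Big)\ \mathsf U\ (z<z).
$$

Here $[a]$ is $a$ if $a$ is a conjunction of MCs, and $\exists w.\,a$ otherwise. The vacuous quantifier prevents the tableau from splitting $a$.

**Lemma 2.** *Under every complete pairwise rule, the tableau for $\psi_n$ has height at least $\mu(n)$.*

*Proof.* Follow the branch that always postpones the until and chooses the moves of a bad schedule. Its $t$-th history constraint is equivalent to $\ell\wedge H_t$, where $H_t=\mathbb Z\times\prod_cS_{t,c}$. These sets are nonempty, and every poised label contains $\mathsf X\psi_n$. So neither CONTRADICTION nor EMPTY applies.

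For $t<u$, badness gives $H_u\not\subseteq H_t$. As $z$ is unconstrained, $H_t$ then omits infinitely many points. By Lemma 1, the pairwise rule does not apply. ∎

Building a new set in a cell takes many moves, and meanwhile something else must keep the branch alive. The other cells can do this.

A *program with $M$ rounds of length $N$* is a one-cell schedule of length $MN$, cut into $M$ consecutive rounds of $N$ moves. We require that all its sets are nonempty, and that no set reached in a round is contained in a set reached in an earlier round.

**Lemma 3.** *If $\mu(n)\ge N$ and there is a program with $M$ rounds of length $N$, then $\mu(n+1)\ge MN$.*

*Proof.* Let the first $n$ cells repeat a bad schedule of length $N$ exactly $M$ times, while the last cell runs the program. Since $\mathsf{init}$ maps all nonempty sets to the same set, each repetition produces the same sets. Two times in the same round are separated by one of the first $n$ cells. Two times in different rounds are separated by the last cell. ∎

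Below, $\mathrm{keep}(Y)$ abbreviates $\bigwedge_{y\in Y}y'=y$. A variable whose next value is not mentioned in a move may take any next value.

**Theorem 1 (Lower bounds without quantifiers).** *Over LIA and under every complete pairwise rule, there are quantifier-free quasi-MC formulas of size $O(n)$ whose tableaux have height at least $\mathrm{tower}(n)$. There are also convex formulas of size $O(n)$ whose tableaux have height at least $2^{2^n}$.*

*Proof.* The gadget has working variables $p,q,s$, snapshot variables $\hat p,\hat q,\hat s$, and four moves:

$$
\begin{aligned}
\mathsf{init}&:\ \hat s'<\hat p'\ \wedge\ s'=p',\\
\mathsf{save}&:\ \hat p'=p\ \wedge\ \hat q'=q\ \wedge\ \hat s'=s\ \wedge\ s'=p',\\
\mathsf{step}_0&:\ \mathrm{keep}(\hat p,\hat q,\hat s,p,q)\ \wedge\ s<s',\\
\mathsf{step}_1&:\ \mathrm{keep}(\hat p,\hat q,\hat s,p,q)\ \wedge\ s<s'\ \wedge\ s'\ne q.
\end{aligned}
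$$

Fix $N\ge1$. The round for a set $I\subseteq[1,N-1]$ starts with $\mathsf{init}$ if it is the first round, and with $\mathsf{save}$ otherwise. It then makes $N-1$ steps, using $\mathsf{step}_1$ exactly at the positions in $I$.

Every set reached is the product of a nonempty snapshot set and a nonempty working set. The snapshot set is constant during a round. At the end of the round for $I$, the working set is

$$
W_I=\{(p,q,s): \text{there are } p=s_0<\dots<s_{N-1}=s \text{ with } s_i\ne q \text{ for all } i\in I\}.
$$

For $i\in[1,N-1]$, the triple $(0,i,N-1)$ forces $s_j=j$ for all $j$. It therefore lies in $W_I$ exactly when $i\notin I$. Hence $W_J\subseteq W_I$ implies $I\subseteq J$.

Play one round for each subset of $[1,N-1]$, in order of non-increasing cardinality, and then one arbitrary round. The first snapshot set is $\{\hat s<\hat p\}$, which is disjoint from every $W_I$. The later snapshot sets are the $W_I$ in the chosen order, and none is contained in an earlier one. This is a program with $2^{N-1}+1$ rounds.

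By Lemma 3, $\mu(n)\ge N$ implies $\mu(n+1)\ge N(2^{N-1}+1)\ge2^N$. So $\mu(n)\ge\mathrm{tower}(n)$, and Lemma 2 gives the first claim.

For the second claim, change the condition on $s'$ to $s\le s'$ in $\mathsf{step}_0$, and to $s<s'$ in $\mathsf{step}_1$. Then $W_I=\{s-p\ge|I|\}$. Using one set $I$ of each cardinality gives a program with $N+1$ rounds. Hence $\mu(n)\geq N$ implies $\mu(n+1)\ge N(N+1)$, so $\mu(n+1)\ge2^{2^n}$. ∎

If a move may contain a disjunction, it can act differently on different parts of a set. One cell can then imitate any number of cells of a simpler gadget.

**Theorem 2 (Ackermannian lower bound).** *Over LIA and under every complete pairwise rule, there are existential formulas of size $O(n^3)$, with $O(n)$ variables, constants and quantifiers, whose tableaux have height at least $A_n(n)$.*

*Proof.* We define gadgets $\mathcal G_d$, with associated functions $\mu_d$. The gadget $\mathcal G_1$ has one variable $x$ and the moves $x'=0$, which is $\mathsf{init}$, and $x'=1$. Running through all bit vectors shows that $\mu_1(n)\ge2^n$.

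Let $\mathcal G_d$ have variables $X$ and moves $a_1,\dots,a_m$, with initial move $a_1$. Then $\mathcal G_{d+1}$ has four further variables $q,r,s,y$ and the following moves, where $1\le j\le m$:

$$
\begin{aligned}
\mathsf{init}&:\ a_1\wedge s'=0,\\
\mathsf{load}_j&:\ \mathrm{keep}(X,q,r)\wedge s<s'\le r\wedge\big((s'=q\wedge y'=j)\vee(s'\ne q\wedge y'=y)\big),\\
\mathsf{exec}&:\ \mathrm{keep}(q,r)\wedge s'=0\wedge\bigvee_{i=1}^m(y=i\wedge a_i).
\end{aligned}
$$

Intuitively, $q$ is an address, $s$ scans the addresses up to $r$, and $y$ records the move meant for address $q$.

Let $N\ge2$, and take a bad schedule of $\mathcal G_d$ with $N-1$ cells, length $M$ and sets $S_{t,c}$. We build $M$ rounds of length $N$ for $\mathcal G_{d+1}$. Round $t$ starts with $\mathsf{init}$ if $t=1$, and with $\mathsf{exec}$ otherwise. It continues with $\mathsf{load}_{j_1},\dots,\mathsf{load}_{j_{N-1}}$, where $a_{j_c}$ is the move of cell $c$ at time $t+1$. In round $M$ the loads are arbitrary.

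The *$c$-slice* of a set consists of the $X$-parts of its points with $q=c$ and $r=N-1$. We claim that, for $c\in[1,N-1]$, the $c$-slice equals $S_{t,c}$ throughout round $t$.

The claim holds after $\mathsf{init}$. Suppose it holds after the first move of round $t$, when $s=0$ at all points. Loads preserve $X,q,r$. Each point with $q=c$ and $r=N-1$ survives all the loads by taking $s=1,2,\dots,N-1$, so the slice is unchanged. This is also the only way to survive all $N-1$ loads. Hence every such point has $y=j_c$ at the end of the round. The next $\mathsf{exec}$ therefore maps the slice to $S_{t+1,c}$, which proves the claim.

An inclusion between two sets implies the inclusions between their slices. The rounds thus form a program, and Lemma 3 gives

$$
2\le N\le\mu_{d+1}(n)\quad\Longrightarrow\quad\mu_{d+1}(n+1)\ge N\cdot\mu_d(N-1).\tag{1}
$$

For $d>1$ the schedule $\mathsf{init},\mathsf{load}_1$ is bad, as it yields $s=0$ and then $s>0$. So $\mu_d(1)\ge2$ for all $d$. Together with (1) and $\mu_1(2)\ge4$, this gives $\mu_d(2)\ge4$ for all $d$.

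We now show that $\mu_d(n+1)\ge A_d(n)+2$ for all $d,n\ge1$. The cases $d=1$ and $n=1$ follow from the bounds above. For the inductive step, apply (1) with $N=A_{d+1}(n)+2\le\mu_{d+1}(n+1)$:

$$
\mu_{d+1}(n+2)\ \ge\ \mu_d\big(A_{d+1}(n)+1\big)\ \ge\ A_d\big(A_{d+1}(n)\big)+2\ =\ A_{d+1}(n+1)+2.
$$

The gadget $\mathcal G_d$ has $4d-3$ variables and $2d$ moves, and its initial move has size $O(d)$. Passing to $\mathcal G_{d+1}$ adds $O(d^2)$ symbols, so the total size is $O(d^3)$. Apply Lemma 2 to four cells of $\mathcal G_{n+2}$. The height is at least $A_{n+2}(3)=A_{n+1}(4)=A_n(A_{n+1}(3))\ge A_n(n)$. ∎

The quantifiers in this construction only keep disjunctions intact. The bound therefore also applies to quantifier-free formulas if the tableau does not expand disjunctions inside moves.

## 4 Termination without finite memory

We now show that the tableau terminates for all three classes, with the following bounds.

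**Theorem 3 (Termination and height).** *Let $\mathcal T$ be an ordered theory. Let $\phi$ have size $n$, and let $k$ be the total number of its data variables, constants and quantifiers. The height of the tableau for $\phi$ with* PRUNE *is at most*

1. $2^{2^{2^{O(n^2)}}}$ *if $\phi$ is convex;*
2. $\mathrm{tower}\big(2^{2^{O(n\log n)}}\big)$ *if $\phi$ is quasi-MC;*
3. $A_{6k+O(1)}(n)$ *if $\phi$ is existential.*

*The hidden constants do not depend on $\mathcal T$.*

The rest of the section proves this theorem. We assume that $\phi$ is existential, $n\ge4$ and $1\le k\le n$.

**From branches to words.** A *letter* is a poised label whose basic formulas are all iteration conditions. There are at most $4^n$ letters.

With each letter $a$ we associate a quantifier-free order formula $C_a(\bar x,\bar x')$ on two $k$-tuples, obtained from the conjunction of its basic formulas. Each constant becomes a variable that every letter keeps unchanged. Each quantifier is dropped, and its bound variable becomes a separate component of $\bar x$ whose next value is unconstrained.

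Let $D$ be a linear order. A *run* of a word $w=a_1\cdots a_m$ in $D$ is a sequence $\alpha_0,\dots,\alpha_m\in D^k$ satisfying every $C_{a_t}(\alpha_{t-1},\alpha_t)$. Let $R_w^D$ be the set of pairs $(\alpha_0,\alpha_m)$ of such runs. We also view a run as a map on the *positions* $(t,i)\in[0,m]\times[1,k]$. Those with $t\in\{0,m\}$ are the *end positions*. Order embeddings map runs to runs.

**Definition 4 (Collapse).** A word *collapses* if it has a factor $uva$, where $u,v$ are nonempty, $a$ is the first letter of $v$, and $R_{uv}^D\subseteq R_u^D$ for every linear order $D$.

Since a run has finitely many values, it suffices to check the inclusion for finite $D$.

**Lemma 4.** *If every word of length $H$ collapses, the tableau has height at most $(n+1)(H+1)$.*

*Proof.* See the Appendix. ∎

Let $\sim$ be a congruence on nonempty words. A sequence of words $e_1,\dots,e_m$, called *blocks*, is *$(\sim,\lambda)$-uniform* if the blocks have length at most $\lambda$ and lie in one idempotent class. All products $e_i\cdots e_j$ then lie in that class. For a function $f$, put $\hat f(x)=x f(x)$.

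**Lemma 5.** *Let $\sim$ have index at most $s$, and let $f:\mathbb N\to\mathbb N$ satisfy $f\ge2$. Take a sequence of more than $\hat f^{\,9s}(\lambda)$ nonempty words of length at most $\lambda$. For some $\lambda'\ge\lambda$, a consecutive part of it can be grouped into a $(\sim,\lambda')$-uniform sequence of $f(\lambda')$ blocks.*

*Proof.* This follows from Simon's factorisation forest theorem [14]; see the Appendix. ∎

Each congruence below records the first letter of a word. A uniform sequence $e_1,\dots,e_m$ therefore yields a collapse as soon as $R^D_{e_1\cdots e_j}\subseteq R^D_{e_1\cdots e_i}$ holds for some $i<j<m$ and all finite $D$.

**Convex formulas.** Here the relations are described by longest paths.

*Proof of Theorem 3(1).* Add two variables that every letter keeps unchanged, and that bound all other current and next values from below and above. Fixing them to $1$ and $|D|$ recovers $R_w^D$ from $R_w^{\mathbb Z}$. So it suffices to prove inclusions over $\mathbb Z$. Within this proof, $k$ includes the two new variables.

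Each letter is a conjunction of inequalities. The *graph* of a word has the positions as vertices, with an edge $\xi\to\nu$ of weight 0 for each constraint $\xi\le\nu$, and of weight 1 for each constraint $\xi<\nu$. Let $u\sim v$ mean that $u,v$ have the same first letter and the same reachability relation on end positions. This is a congruence of index $2^{O(n^2)}$.

Take a $(\sim,\lambda)$-uniform sequence $e_1,\dots,e_m$ with

$$
m=f(\lambda):=\big(k(\lambda+1)+1\big)^{4k^2}+2.
$$

If the graph of $e_1\cdots e_{m-1}$ has a positive cycle, its relation is empty and we have a collapse.

Otherwise, for $i<m$ and end positions $\xi,\nu$ of $e_1\cdots e_i$, let $\delta_i(\xi,\nu)$ be the largest weight of a path from $\xi$ to $\nu$, or $-\infty$ if there is none. By the standard elimination of variables from difference constraints, $R^{\mathbb Z}_{e_1\cdots e_i}$ is defined by the inequalities $\nu-\xi\ge\delta_i(\xi,\nu)$. It thus suffices to find $i<j<m$ with $\delta_i\le\delta_j$ entrywise.

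Define $\varepsilon_i$ like $\delta_i$, after setting the weights of all edges of $e_i$ to 0. All these matrices have their finite entries in the same places. On those entries $0\le\delta_i-\varepsilon_i\le k(\lambda+1)$, because maximal weights are attained on simple paths.

We also have $\varepsilon_i\le\varepsilon_j$ for $i<j$. To see this, set all weights of $e_i\cdots e_j$ to 0 in the graph of $e_1\cdots e_j$. The resulting matrix is at most $\varepsilon_j$. It equals $\varepsilon_i$, since a part of weight zero matters only through reachability between its end positions, and $e_i\cdots e_j\sim e_i$.

By the choice of $m$, there are $i<j<m$ with $\delta_i-\varepsilon_i=\delta_j-\varepsilon_j$ on the finite entries. Then $\delta_i\le\delta_j$, as required.

For $\lambda\ge n$ we have $\hat f(\lambda)\le\lambda^{O(n^2)}$. Lemma 5, started from single letters with $\lambda=n$, iterates this function $2^{O(n^2)}$ times. Lemma 4 gives the stated bound. ∎

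**Frames.** For the other two classes we use orders that are finite in some regions and dense in the others.

**Definition 5 (Frame).** A *frame* $P\subseteq\mathbb Q$ consists of a finite nonempty set of *posts*, together with some of the open intervals into which the posts cut $\mathbb Q$, called *zones*. Write $u\sim_Bv$ if $u,v$ have the same first letter and $R_u^P=R_v^P$ for every frame $P$ with at most $B$ posts.

An *automorphism* of a frame is an increasing bijection of it that fixes the posts. Each $R_w^P$ is invariant under automorphisms, so it is a union of order types over the posts. Up to isomorphism, there are at most $2^{B+2}$ frames with at most $B$ posts. Hence $\sim_B$ is a congruence of index at most

$$
4^n\cdot2^{\,2^{B+2}\,(2k(2B+1))^{2k}}.\tag{2}
$$

Put $\kappa=3k$. Fix a finite order $D\subseteq\mathbb Q$ and tuples $\alpha,\beta\in D^k$. The entries of $\alpha$ and $\beta$ cut $\mathbb Q$ into at most $2k+1$ open intervals, called *gaps*. The *size* of a gap is the number of elements of $D$ in it.

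For $g\ge1$, let $P_g$ be the frame whose zones are the gaps of size at least $g$, and whose posts are the remaining elements of $D$. Then $D\subseteq P_g$, and $P_g$ has at most $2k+(2k+1)(g-1)\le\kappa g$ posts.

The next lemma says that a very long run through small gaps can be replaced by one whose use of those gaps depends only on the block length.

**Lemma 6.** *Let $1\le g\le G$. Let $e_1,\dots,e_m$ be $(\sim_{\kappa g},\lambda)$-uniform with $m\ge(\kappa^2G)^k+2$, and let $(\alpha,\beta)\in R^D_{e_1\cdots e_m}$. For every $r\in[2,m]$, the word $e_1\cdots e_r$ has a run from $\alpha$ to $\beta$ in $P_g$ that takes at most $\kappa^2\lambda$ distinct values in each zone of size less than $G$.*

*Proof.* Fix a run in $D$, and consider its $m-1$ tuples at the boundaries between blocks. There are at most $(k(2\kappa G+1))^k\le(\kappa^2G)^k$ order types of $k$-tuples over the posts of $P_G$. So some boundary tuple $\gamma$ has the same type as a later one. That later tuple is $\theta\gamma$ for an automorphism $\theta$ of $P_g$ that is the identity outside the gaps of size at least $G$.

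By uniformity, all products $e_i\cdots e_j$ have the same relation $E$ over $P_g$. It contains $(\alpha,\gamma)$, $(\gamma,\theta\gamma)$ and $(\gamma,\beta)$. Since $\theta$ preserves $E$ and fixes $\beta$, the sequence

$$
\alpha,\ \gamma,\ \theta\gamma,\ \dots,\ \theta^{r-2}\gamma,\ \beta
$$

is an $E$-path with $r$ steps. Realise its $t$-th step by a run of $e_t$ in $P_g$.

Let $Y$ be a zone of size less than $G$. All tuples $\theta^t\gamma$ have the same entries in $Y$, and $\alpha,\beta$ have none. These entries cut $Y$ into at most $k+1$ open intervals. Reserve $k\lambda$ points in each of them.

The run of a single block has at most $k\lambda$ values besides those of its end tuples. Move its values in these intervals onto reserved points, by an automorphism that is the identity elsewhere. This leaves its end tuples unchanged. Do so for every block and every such zone, and concatenate the runs. The result takes at most $k+(k+1)k\lambda\le\kappa^2\lambda$ values in $Y$. ∎

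**Quasi-MC formulas.** Here every letter is equivalent to a conjunction of constraints $\xi\le\nu$ and $\xi\ne\nu$. This allows two runs to be merged.

**Lemma 7.** *Let $\phi$ be quasi-MC, let $1\le g\le G$, and let $u$ be a word with $k|u|\le G$. Suppose that $u$ has two runs from $\alpha$ to $\beta$: a run $\rho$ in $P_g$, and a run $\sigma$ in $\mathbb Q$ that takes at most $g$ values outside the gaps of size at least $G$. Then $(\alpha,\beta)\in R_u^D$.*

*Proof.* Call the posts and zones of $P_g$ *places*; they are linearly ordered. Call a zone *large* if its size is at least $G$. For a position $\nu$, define:

- $\mathrm{lo}(\nu)$ as the last large zone whose left endpoint is less than $\sigma(\nu)$, or $-\infty$ if there is none;
- $\mathrm{hi}(\nu)$ as the first large zone whose right endpoint is greater than $\sigma(\nu)$, or $+\infty$ if there is none;
- $p(\nu)$ as the median of $\mathrm{lo}(\nu)$, the place of $\rho(\nu)$, and $\mathrm{hi}(\nu)$.

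Thus $p(\nu)$ is the place of $\rho(\nu)$ or a large zone. If $\sigma(\nu)$ lies in a large zone, then $\mathrm{lo}(\nu)$, $\mathrm{hi}(\nu)$ and $p(\nu)$ all equal that zone. At an end position, $p(\nu)$ is the post $\rho(\nu)=\sigma(\nu)$.

Define a map $\tau$ into $D$ as follows. If $p(\nu)$ is a post, put $\tau(\nu)=p(\nu)$. For each zone $Y$, map the positions with $p(\nu)=Y$ into $Y\cap D$, with the same order and equalities as under $\sigma$.

There is room for this. A large zone receives at most $k|u|\le G$ positions. Any other zone receives only positions whose $\sigma$-values lie outside the large zones, so it needs at most $g$ elements.

The map $\tau$ has end tuples $\alpha,\beta$, and it remains to check the constraints. For a constraint $\xi\le\nu$, all three arguments of the median are weakly ordered, so $p(\xi)\le p(\nu)$. Together with $\sigma(\xi)\le\sigma(\nu)$, this gives $\tau(\xi)\le\tau(\nu)$.

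For a constraint $\xi\ne\nu$, suppose that $\tau(\xi)=\tau(\nu)$. Then $p(\xi)=p(\nu)$. If this place is a post, then $\rho(\xi)=\rho(\nu)$. If it is a zone, then $\sigma(\xi)=\sigma(\nu)$. Both are impossible. ∎

*Proof of Theorem 3(2).* Given $\lambda$, put $g=\kappa^4\lambda$, and let $s$ be the bound (2) for $B=\kappa g$. Define

$$
r_0=2,\qquad r_{t+1}=(\kappa^2gr_t)^k+2,\qquad f(\lambda)=r_s+1.
$$

Take a $(\sim_\kappa,\lambda)$-uniform sequence of $f(\lambda)$ blocks. Two of the $s+1$ prefixes $e_1\cdots e_{r_t}$, for $0\le t\le s$, are $\sim_{\kappa g}$-equivalent. Call them $u$ and $uv$, where $u$ has $r_t$ blocks, and put $G=gr_t$. Then $k|u|\le G$, and $uv$ has at least $(\kappa^2G)^k+2$ blocks.

Let $(\alpha,\beta)\in R_{uv}^D$ with $D$ finite. Since $u\sim_{\kappa g}uv$, there is a run $\rho$ of $u$ from $\alpha$ to $\beta$ in $P_g$. Lemma 6, with thresholds $1$ and $G$, gives such a run $\sigma$ in $P_1$. Outside the gaps of size at least $G$, the run $\sigma$ takes at most $2k+(2k+1)\kappa^2\lambda\le g$ values. By Lemma 7, $(\alpha,\beta)\in R_u^D$. So we have a collapse.

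For $\lambda\ge n$, the value $\hat f(\lambda)$ is bounded by a fixed number of exponentials in $\lambda$. By (2), the index of $\sim_\kappa$ is $2^{2^{O(n\log n)}}$. Lemmas 5 and 4 give the stated bound. ∎

**Existential formulas.** With disjunctions, Lemma 7 is no longer available. Instead, we group the same word at several scales and use a scale at which no gap has an intermediate size.

*Proof of Theorem 3(3).* Let $s(\lambda)$ be the bound (2) for $B=\kappa^3\lambda$. Define

$$
f_0(\lambda)=(\kappa^4\lambda)^k+3,\qquad f_{j+1}(\lambda)=\hat f_j^{\,9s(\lambda)}(\lambda)+1.
$$

Put $d=2k+2$ and $\lambda_0=n$. Take a word of length $f_d(n)$, and let $\mathcal E_0$ be its sequence of letters. Applying Lemma 5 repeatedly gives numbers $\lambda_0\le\dots\le\lambda_d$ and sequences $\mathcal E_1,\dots,\mathcal E_d$ such that each $\mathcal E_i$

- is obtained by grouping a consecutive part of $\mathcal E_{i-1}$;
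- is $(\sim_{\kappa^3\lambda_{i-1}},\lambda_i)$-uniform;
- has $f_{d-i}(\lambda_i)$ blocks.

Let $u$ be the product of the first two blocks of $\mathcal E_d$, and let $uv$ be the product of all its blocks but the last.

Take $(\alpha,\beta)\in R^D_{uv}$ with $D$ finite. There are fewer than $d$ gaps. So, for some $i\in[1,d]$, no gap has its size in $[\kappa^2\lambda_{i-1},\kappa^2\lambda_i)$. Put $g=\kappa^2\lambda_{i-1}$ and $G=\kappa^2\lambda_d$.

The word $uv$ is a product of at least $f_0(\lambda_d)-1=(\kappa^2G)^k+2$ consecutive blocks of $\mathcal E_i$, and its prefix $u$ is a product of at least two of them. Lemma 6 gives a run of $u$ from $\alpha$ to $\beta$ in $P_g$. We count its values in each zone.

- A zone of size less than $G$ holds at most $\kappa^2\lambda_i$ values. Its size is at least $g$, hence at least $\kappa^2\lambda_i$ by the choice of $i$.
- A zone of size at least $G$ holds at most $k|u|\le2k\lambda_d\le G$ values.

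The values of the run therefore embed into $D$ with the posts fixed, and $(\alpha,\beta)\in R_u^D$.

So every word of length $f_d(n)$ collapses. The Appendix shows that $f_j(n)\le A_{3j+O(1)}(n)$, and Lemma 4 completes the proof. ∎

The theorem extends the quasi-MC result of [8] beyond LRA, and it shows how to avoid the long branches of Section 3.

**Corollary 1.** *Over every decidable ordered theory, the tableau with* PRUNE *decides satisfiability of existential formulas. Moreover, every existential formula has an equisatisfiable convex formula of linear size, whose tableau has at most triply exponential height.*

*Proof.* The first claim follows from Theorem 3 and Proposition 1, as the tableau is finitely branching and its rules are effective.

For the second, drop each quantifier in an iteration condition and replace its bound variable by a fresh data variable. This preserves satisfiability, because the occurrence is positive and a witness can be chosen separately at each instant. Then replace each iterated $\neg(p=q)$ by $\neg(p\le q)\vee\neg(q\le p)$. The two are equivalent, also at the last instant. ∎

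## 5 Related work and conclusions

For order constraints, finite memory is not needed for the tableau of [8] to terminate. Over the integers, however, its height has no elementary bound on quasi-MC formulas and no primitive recursive bound on existential ones. In both cases our upper and lower bounds agree up to an elementary change of argument, and no complete pairwise rule escapes the lower bounds.

The tableau of [7] descends from that of Reynolds [12]. The first-order PRUNE rule, iteration conditions, and the observation that other conditions occur boundedly often on a branch are from [8]. Decidability for integer order and gap-order constraints is classical [4, 6, 3], and Segoufin and Toruńczyk [13] treat register automata over general linear orders. The contribution here is the analysis of the tableau.

The closest bounds that we know come from well-quasi-orders. Following Čerāns [4], Mayr and Totzke [10] explore conjunctive gap-order constraints in a tree, closing a branch when a node covers an ancestor. Dickson's lemma gives them an Ackermannian bound on its branches. For convex order constraints, Theorem 3(1) replaces that argument by an elementary bound.

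With disequalities or disjunctions, one must compare upward-closed sets of vectors of gap sizes. Maclagan's theorem [9] then offers another route to termination. Balasubramanian [1] bounds the corresponding controlled bad sequences and shows that, in general, they are far longer than Ackermannian. Theorem 3(3) shows that tableau branches do not reach those lengths.

Several proof ideas have earlier sources. Looping on idempotent blocks of a factorisation forest goes back to Simon's work on the tropical semiring [15]. Separating small from large gaps resembles Rackoff's argument [11]. Lemma 7 is related to the lexicographic combinations of solutions used for temporal constraint languages [2]. Lemma 3 is in the spirit of Stockmeyer's nested counters [16].

Two questions remain. For convex formulas, one exponential separates our bounds. Also, our lower bounds do not cover rules that use more than two history constraints. The natural candidate compares $h_j$ with the disjunction of all earlier history constraints with the same label, and we do not know its worst-case height.

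## References

1. A. R. Balasubramanian. Complexity of controlled bad sequences over finite sets of $\mathbb N^d$. *LICS*, 2020.
2. M. Bodirsky and J. Kára. The complexity of temporal constraint satisfaction problems. *J. ACM* 57(2), 2010.
3. L. Bozzelli and S. Pinchinat. Verification of gap-order constraint abstractions of counter systems. *Theor. Comput. Sci.* 523, 2014.
4. K. Čerāns. Deciding properties of integral relational automata. *ICALP*, 1994.
5. G. De Giacomo and M. Y. Vardi. Linear temporal logic and linear dynamic logic on finite traces. *IJCAI*, 2013.
6. S. Demri and D. D'Souza. An automata-theoretic approach to constraint LTL. *Inf. Comput.* 205(3), 2007.
7. L. Geatti, A. Gianola and N. Gigante. Linear temporal logic modulo theories over finite traces. *IJCAI*, 2022. arXiv:2204.13693.
8. L. Geatti, A. Gianola, N. Gigante and S. Winkler. Decidable fragments of LTL<sub>f</sub> modulo theories. *ECAI*, 2023. arXiv:2307.16840.
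9. D. Maclagan. Antichains of monomial ideals are finite. *Proc. Amer. Math. Soc.* 129, 2001.
10. R. Mayr and P. Totzke. Branching-time model checking gap-order constraint systems (extended version). arXiv:1307.4207.
11. C. Rackoff. The covering and boundedness problems for vector addition systems. *Theor. Comput. Sci.* 6, 1978.
12. M. Reynolds. A new rule for LTL tableaux. *GandALF*, 2016.
13. L. Segoufin and S. Toruńczyk. Automata based verification over linearly ordered data domains. *STACS*, 2011.
14. I. Simon. Factorization forests of finite height. *Theor. Comput. Sci.* 72, 1990.
15. I. Simon. On semigroups of matrices over the tropical semiring. *RAIRO Inform. Théor. Appl.* 28, 1994.
16. L. J. Stockmeyer. *The complexity of decision problems in automata theory and logic.* PhD thesis, MIT, 1974.

## A Proofs

*Proof of Lemma 4.* We first show that at most $n$ poised labels on a branch are not letters. Attach to each formula in a label an occurrence in $\phi$ from which it descends, choosing one if several merge. A postponed until or release keeps its occurrence.

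A non-iterated occurrence other than the root is introduced only by a rule that discharges its parent, which is also non-iterated. By induction on depth, it is introduced at most once. A basic formula disappears at the next STEP. So each poised label that is not a letter uses up one of at most $n$ occurrences.

Now suppose that consecutive poised labels spell $uva$ as in Definition 4. Let $\pi_i$ be the node of the first letter of $v$, and $\pi_j$ that of the final $a$. They have the same label.

Fix a model of $\mathcal T$, a value of $\ell$, and witnesses for $h_j$. Add the values of the constants and the existential witnesses to the part along $uv$. This gives a run of $uv$ in the order of the model. Replace it by a run of $u$ with the same end tuples. Since $L(C_i)=L(C_j)$, the result witnesses $h_i$ for the same final assignment. Hence $h_j\models_{\mathcal T}h_i$, and the branch ends at $\pi_j$ at the latest.

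A branch thus has at most $n+1$ stretches of at most $H$ letters each, and at most $n$ other poised nodes. ∎

*Proof of Lemma 5.* Simon's theorem [14] states the following. For a morphism from a free semigroup to a semigroup with at most $s$ elements, every word has a factorisation tree of height at most $9s$. The leaves are its letters. Each inner node has two children, or has children that all map to the same idempotent.

Apply the theorem with the given words as letters, and suppose that the conclusion of the lemma fails. We show by induction that a node of height at most $h$ spans a word of length at most $\hat f^{\,h}(\lambda)$. This holds for leaves. For an inner node, put $\lambda'=\hat f^{\,h-1}(\lambda)$. Its children span words of length at most $\lambda'$. There are either two of them, or they form a uniform sequence and number fewer than $f(\lambda')$. The node therefore spans at most $\lambda'f(\lambda')$ letters. At the root, this contradicts the number of given words. ∎

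*The estimate for $f_j$.* Each $A_e$ is strictly increasing and satisfies $A_e(x)\ge2^x$. For $x\ge4$ we have $A_{e+1}(x-2)\ge x$, and hence

$$
A_e(A_e(x))\le A_{e+1}(x),\qquad A_e^{\,y}(x)\le A_{e+1}(x+y).
$$

For $\lambda\ge n\ge k$, both $f_0(\lambda)$ and $\lambda+9s(\lambda)+1$ are bounded by a fixed elementary function of $\lambda$. They are thus at most $A_c(\lambda)$ for an absolute constant $c$.

Suppose that $f_j(\lambda)\le A_e(\lambda)$ for all $\lambda\ge n$, where $e\ge c$. Then $\hat f_j(\lambda)\le A_e(\lambda)^2\le A_{e+1}(\lambda)$, and so

$$
f_{j+1}(\lambda)\le A_{e+2}\big(\lambda+9s(\lambda)+1\big)\le A_{e+2}\big(A_{e+2}(\lambda)\big)\le A_{e+3}(\lambda).
$$

By induction, $f_j(n)\le A_{c+3j}(n)$. ∎
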